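\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theo}{Theorem}
\newtheorem{rem}{Remark}

\newcommand{\T}{{\text{T}}}
\newcommand{\cA}{\boldsymbol{\mathcal{A}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mA}{\mathbf{A}} \newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}} \newcommand{\mF}{\mathbf{\hat{F}}}
\newcommand{\mG}{\mathbf{G}} \newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}} \newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}} \newcommand{\mM}{\mathbf{\bar{M}}}
\newcommand{\mP}{\mathbf{P}} \newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}} \newcommand{\mS}{\mathbf{S}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\ve}{\mathbf{e}} \newcommand{\vf}{\mathbf{f}}
\newcommand{\vr}{\mathbf{r}} \newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}} \newcommand{\vz}{\mathbf{z}}
\newcommand{\hx}{\mathbf{\hat{x}}}

\begin{document}

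\title{A Short Stability Proof for Partial-Sharing Consensus Filters with Full-Rank or Detectable Local Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Moradi, Gogineni, Venkategowda, and Werner for the Byzantine-resilient consensus-based distributed filter (BR-CDF). The theorem states that the noise-free error dynamics are globally asymptotically stable for a sufficiently small consensus gain. As in the original proof, we take the observation noise covariances and filter covariances to be invertible and the observation matrices to have full column rank. Under these conditions, three completions of squares yield a Lyapunov function and an explicit range of stabilizing gains. The argument covers every sequence of shared fractions, every state matrix, and every state noise covariance, and it needs no bound on, or limit of, the Riccati recursion. A brief additional argument replaces the rank condition by local detectability. Examples show that network-wide observability is not enough, and that the numerical gain bound given within the original proof does not always ensure stability.
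\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etworks} of sensing agents are used to track the state of cyber-physical systems without a fusion center. In the Kalman-consensus filter of~\cite{olfati}, each agent runs a local Kalman filter and adds a term that draws its estimate toward those of its neighbors. These exchanges cost bandwidth and give a Byzantine agent a way to inject false data. Partial sharing~\cite{pdlms} addresses the first concern by transmitting only some entries of each estimate. It is combined with diffusion Kalman filtering in~\cite{pdkf} and with information-weighted consensus filtering in~\cite{jeon}. In~\cite{moradi}, Moradi, Gogineni, Venkategowda, and Werner apply it to the second concern and obtain the Byzantine-resilient consensus-based distributed filter (BR-CDF). Their main theorem asserts that the error dynamics, analyzed without noise, are globally asymptotically stable for a sufficiently small consensus gain.

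The proof in~\cite{moradi}, which is the only one known to us, follows~\cite{olfati} and uses the inverse-covariance Lyapunov function of~\cite{deyst}. It expands the increment of this function with the matrix inversion lemma, inverting both the state matrix and the local information matrices. It then passes to steady state and averages over the selection matrices by vectorization. For full sharing, \cite{priel} improves the gain of~\cite{olfati} through a matrix inequality arising in the same type of analysis. Alternatively, one could quote the exponential stability of the Kalman filter~\cite{anderson} and regard the consensus term as a small perturbation. However, this leaves the work to the quoted theorem and does not cover all cases, since a singular state noise covariance can destroy exponential stability.

The ideas used here come from the analysis of a single filter. In~\cite{hassibi}, the energy gain of the Kalman filter from disturbances to filtered output errors is shown to be at most four, and \cite{bolzern} derives bounds of this kind by elementary algebra. Our key inequality~\eqref{energy} is a one-step relative of these bounds, with the consensus term in the role of the disturbance. Furthermore, \cite{rawlings} characterizes the asymptotic stability of a single Kalman filter without stabilizability, using a storage function that expresses detectability. Adding such a function to a cost to obtain a Lyapunov function is a device from predictive control~\cite{grimm}, and we use it as well. None of these results is invoked in our proofs.

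This paper proves the theorem of~\cite{moradi} by following the error after the measurement and consensus corrections but before prediction. In this variable, the local observations dissipate energy through a constant matrix, so the Riccati recursion need not be studied. Assuming the invertible covariances and full-column-rank observation matrices that~\cite{moradi} also uses, Theorem~\ref{Th1} gives an explicit range of stabilizing gains. The matrix inversion lemma, the inverse of the state matrix, the steady-state limit, and all statistical assumptions on the selection matrices are dispensed with. Since the rank condition appears only in the proof of~\cite{moradi} and not in its statement, Theorem~\ref{Th2} also establishes the conclusion under the much weaker condition of local detectability.

Section~II describes the system and attack models, and Section~III recalls the filter. Section~IV contains the complete proof of the stability theorem, while Section~V relaxes the rank condition. Section~VI gives examples that mark the limits of the result, and Section~VII concludes the paper.

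\noindent\textit{\textbf{Mathematical Notations}}: Bold lowercase and uppercase letters stand for column vectors and matrices. We write $(\cdot)^\T$ for the transpose, $\otimes$ for the Kronecker product, and $\mI$ for an identity matrix. The relations $\succ$ and $\succcurlyeq$ refer to the positive definite and semidefinite orders, and $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\mathbf{a}\|_\mX^2\triangleq\mathbf{a}^\T\mX\mathbf{a}$. For $\mX\succ0$, expanding $\|\mathbf{a}-\mX^{-1}\mathbf{b}\|_\mX^2\geq0$ gives
\begin{equation}\label{square}
2\mathbf{a}^\T\mathbf{b}\leq\|\mathbf{a}\|_\mX^2+\|\mathbf{b}\|_{\mX^{-1}}^2 .
\end{equation}

\section{System Model and Byzantine Attack Model}

We adopt the setting of~\cite{moradi}. There are $L$ agents on an undirected graph. Agent $i$ has neighbor set $\cN_i$, and $d\triangleq\max_i|\cN_i|$ is the maximum degree. The state $\vx(k)\in\mathbb{R}^m$ and the observations $\mathbf{y}_i(k)\in\mathbb{R}^n$ satisfy
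\begin{equation*}
\begin{aligned}
\vx(k+1)&=\mA\vx(k)+\mathbf{w}(k)\\
\mathbf{y}_i(k)&=\mH_i\vx(k)+\mathbf{v}_i(k)
\end{aligned}
\end{equation*}
where the noises are zero-mean with covariances $\mQ\succcurlyeq0$ and $\mR_i$. Agent $j$ holds an estimate $\hx_j(k)$ and reports entries of $\mathbf{\bar{x}}_j(k)=\hx_j(k)+\boldsymbol{\delta}_j(k)$. The term $\boldsymbol{\delta}_j(k)$ vanishes for a regular agent and is a zero-mean random perturbation for a Byzantine agent.

\section{Consensus-Based Distributed Kalman Filter with Partial Sharing}

The entries that agent $j$ transmits at time $k$ are marked by a diagonal selection matrix $\mS_j(k)$ with entries in $\{0,1\}$. In~\cite{moradi}, its diagonal has $l$ ones, is initialized at random, and is shifted circularly by $\tau$ positions at every step. Here, the sequence of selection matrices is arbitrary. Starting from $\mP_i(0)=\mP_0$, the BR-CDF~\cite[Algorithm~1]{moradi} computes
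\begin{align}
\mK_i(k)&=\mA\mP_i(k)\mH_i^\T\big(\mR_i+\mH_i\mP_i(k)\mH_i^\T\big)^{-1}\label{gain}\\
\hx_i(k+1)&=\mA\hx_i(k)+\mK_i(k)\big(\mathbf{y}_i(k)-\mH_i\hx_i(k)\big)\nonumber\\
&\quad+\mC_i(k)\textstyle\sum_{j\in\cN_i}\mS_j(k)\big(\mathbf{\bar{x}}_j(k)-\hx_i(k)\big)\label{update}\\
\mP_i(k+1)&=\mF_i(k)\mP_i(k)\mF_i^\T(k)\nonumber\\
&\quad+\mK_i(k)\mR_i\mK_i^\T(k)+\mQ\label{cov}
\end{align}
where $\mF_i(k)=\mA-\mK_i(k)\mH_i$. With $\mJ_i\triangleq\mH_i^\T\mR_i^{-1}\mH_i$ and a scalar $\gamma\geq0$, the consensus gain is
\begin{equation}\label{cons}
\mC_i(k)=\gamma\mA\mM_i^{-1}(k),\qquad \mM_i(k)=\mP_i^{-1}(k)+\mJ_i .
\end{equation}

As in~\cite{olfati} and~\cite[Eq.~(12)]{moradi}, stability refers to the error $\ve_i(k)=\hx_i(k)-\vx(k)$ when the inputs $\mathbf{w}$, $\mathbf{v}_i$, and $\boldsymbol{\delta}_j$ are set to zero. This error obeys
\begin{equation}\label{err}
\begin{aligned}
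\ve_i(k+1)&=\mF_i(k)\ve_i(k)+\mC_i(k)\vu_i(k)\\
\vu_i(k)&=\textstyle\sum_{j\in\cN_i}\mS_j(k)\big(\ve_j(k)-\ve_i(k)\big).
\end{aligned}
\end{equation}
The matrices $\mQ$ and $\mR_i$ are retained in~\eqref{gain} and~\eqref{cov}. Hence, when the selection matrices are independent of all other data, \eqref{err} also governs the mean error of the noisy, attacked filter conditioned on those matrices.

We stack the vectors $\ve_i$ and $\vu_i$ into $\ve$ and $\vu$. The dynamics~\eqref{err} are \emph{globally asymptotically stable} if, for each starting time $k_0$, there is a constant $\kappa$ such that every solution satisfies $\sup_{k\geq k_0}\|\ve(k)\|\leq\kappa\|\ve(k_0)\|$ and $\ve(k)\to\mathbf{0}$.

\section{Stability Analysis}

This section proves \cite[Theorem~1]{moradi}. We first spell out two conditions that are implicit there.

\noindent\textbf{Assumption~1}: $\mR_i\succ0$ and $\mP_i(k)\succ0$ for all $i$ and $k$.

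\noindent\textbf{Assumption~2}: Each $\mH_i$ has full column rank, so that $\mu\triangleq\min_i\lambda_{\min}(\mJ_i)>0$.

Assumption~1 only says that the gain~\eqref{cons} is defined. Assumption~2 is used in~\cite[Eqs.~(17)--(22)]{moradi}, where $\mJ_i$ is inverted, and it holds in the simulations of that paper.

\begin{theo}\label{Th1}
Let Assumptions~1 and~2 hold, and let $\gamma\geq0$ be small enough that
\begin{equation}\label{bound}
\rho\triangleq 4d\|\mA\|\gamma/\mu<1 .
\end{equation}
Then, for every sequence of selection matrices, the noise-free error dynamics~\eqref{err} are globally asymptotically stable. In particular, $\hx_i(k)-\vx(k)\to\mathbf{0}$ for all $i$, so the agents asymptotically agree on the true state.
\end{theo}

\begin{proof}
Let $\cA=\mI_L\otimes\mA$, and let $\mP,\mM,\mF,\mK,\mH,\mR,\mJ$ be the block-diagonal matrices formed from the local ones. An omitted time index is $k$. Since $\mM\mP\mH^\T=\mH^\T\mR^{-1}(\mR+\mH\mP\mH^\T)$, we have $\mK=\cA\mM^{-1}\mH^\T\mR^{-1}$ and hence $\mF=\cA\mM^{-1}\mP^{-1}$. Thus, \eqref{cov} and~\eqref{err} take the information form
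\begin{align}
\mP(k+1)&=\cA\mM^{-1}\cA^\T+\mI_L\otimes\mQ\label{infoP}\\
\ve(k+1)&=\cA\vf,\qquad \vf\triangleq\mM^{-1}(\mP^{-1}\ve+\gamma\vu).\label{infoe}
\end{align}

Set $V(k)=\ve^\T(k)\mP^{-1}(k)\ve(k)$ and $\vz=\mP^{-1}(k+1)\ve(k+1)$. By~\eqref{square} and~\eqref{infoP},
\begin{align*}
2V(k+1)=2\vf^\T\cA^\T\vz&\leq\|\vf\|_{\mM}^2+\vz^\T\cA\mM^{-1}\cA^\T\vz\\
&\leq\|\vf\|_{\mM}^2+V(k+1).
\end{align*}
Therefore $V(k+1)\leq\|\vf\|_{\mM}^2$. Writing the right-hand side as $2\vf^\T\mM\vf-\vf^\T\mM\vf$, we obtain
\begin{align}
V(k+1)&\leq2\vf^\T(\mP^{-1}\ve+\gamma\vu)-\vf^\T(\mP^{-1}+\mJ)\vf\nonumber\\
&=V(k)-\|\vf-\ve\|_{\mP^{-1}}^2-\|\vf\|_{\mJ}^2+2\gamma\vf^\T\vu .\label{energy}
\end{align}

Each $\vu_i$ is a sum of at most $2d$ vectors of the form $\mS_j\ve_j$ or $-\mS_j\ve_i$, and $\|\mS_j\|\leq1$. Hence,
\begin{equation}\label{ubound}
\|\vu\|^2\leq2d\sum_{i=1}^L\sum_{j\in\cN_i}\big(\|\ve_i\|^2+\|\ve_j\|^2\big)\leq4d^2\|\ve\|^2 .
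\end{equation}
Moreover, $\|\vf\|_\mJ^2\geq\mu\|\vf\|^2$, and \eqref{square} gives $2\gamma\vf^\T\vu\leq\frac{\mu}{2}\|\vf\|^2+\frac{2\gamma^2}{\mu}\|\vu\|^2$. Consequently, \eqref{energy} implies
\begin{equation*}
V(k+1)+\frac{\mu}{2}\|\vf\|^2\leq V(k)+\frac{8d^2\gamma^2}{\mu}\|\ve(k)\|^2 .
\end{equation*}
Multiply by $c=2\|\mA\|^2/\mu$ and use $\|\ve(k+1)\|\leq\|\mA\|\|\vf\|$. The function $W(k)\triangleq cV(k)+\|\ve(k)\|^2$ then satisfies
\begin{equation}\label{decrease}
W(k+1)\leq W(k)-(1-\rho^2)\|\ve(k)\|^2 .
\end{equation}
It follows that $\|\ve(k)\|^2\leq W(k_0)$ for $k\geq k_0$ and that $\sum_{k\geq k_0}\|\ve(k)\|^2\leq W(k_0)/(1-\rho^2)$. Since $W(k_0)$ is a quadratic form in $\ve(k_0)$, the first bound gives stability, and the second gives $\ve(k)\to\mathbf{0}$.
\end{proof}

\begin{rem}
In terms of $\ve_i$, the dissipation in~\cite{moradi} has the time-varying weight $(\mP_i(k)+\mJ_i^{-1})^{-1}$. In terms of $\vf_i$, it has the constant weight $\mJ_i$. This is why the proof needs no estimate of $\mP_i(k)$, and why~\eqref{bound} involves neither $\mQ$ nor $\mP_0$ and is valid from the first iteration.
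\end{rem}

\section{Stability of the BR-CDF under Local Detectability}

The proof above discards the term $\|\vf-\ve\|_{\mP^{-1}}^2$ in~\eqref{energy}. Keeping this term allows agents to observe only part of the state. Recall that $(\mA,\mH_i)$ is detectable if $\mA-\mG_i\mH_i$ has spectral radius less than one for some matrix $\mG_i$.

\begin{theo}\label{Th2}
Let Assumption~1 hold, and let each pair $(\mA,\mH_i)$ be detectable. Then there is $\gamma_0>0$ such that the conclusions of Theorem~\ref{Th1} hold for all $0\leq\gamma<\gamma_0$ and every sequence of selection matrices.
\end{theo}

\begin{proof}
Relations \eqref{infoP}--\eqref{ubound} do not use Assumption~2. Choose a block-diagonal $\mG$ such that the powers of $\mB=\cA-\mG\mH$ decay geometrically. By~\eqref{gain} and~\eqref{cov},
\begin{align*}
\mB\mP\mB^\T&+\mG\mR\mG^\T+\mI_L\otimes\mQ-\mP(k+1)\\
&=(\mG-\mK)(\mR+\mH\mP\mH^\T)(\mG-\mK)^\T\succcurlyeq0 .
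\end{align*}
Iterating this inequality shows that $\mP(k)$ is bounded. Fix $p$ with $p\mI\succcurlyeq\mR$ and $p\mI\succcurlyeq\mP(k)$ for all $k$. The dissipation $D\triangleq\|\vf-\ve\|_{\mP^{-1}}^2+\|\vf\|_\mJ^2$ then satisfies
\begin{equation}\label{Dbound}
\|\vf-\ve\|^2+\|\mH\vf\|^2\leq pD .
\end{equation}
By~\eqref{ubound} and~\eqref{Dbound},
\begin{equation*}
2\vf^\T\vu\leq4d\|\ve\|\big(\|\ve\|+\|\vf-\ve\|\big)\leq6d\|\ve\|^2+2dpD .
\end{equation*}
Thus, for $4dp\gamma\leq1$, \eqref{energy} yields
\begin{equation}\label{first}
V(k+1)\leq V(k)-\tfrac12D+6d\gamma\|\ve\|^2 .
\end{equation}

Next, \eqref{infoe} can be written as $\ve(k+1)=\mB\ve+\vr$ with $\vr=\mB(\vf-\ve)+\mG\mH\vf$, and \eqref{Dbound} gives $\|\vr\|^2\leq(\|\mB\|^2+\|\mG\|^2)pD$. Let $\mX=\sum_{t\geq0}(\mB^t)^\T\mB^t$, so that $\mX\succcurlyeq\mI$ and $\mB^\T\mX\mB=\mX-\mI$. Using~\eqref{square} on the cross term, we get
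\begin{align}
\|\ve(k+1)\|_\mX^2&=\|\ve\|_\mX^2-\|\ve\|^2+2\ve^\T\mB^\T\mX\vr+\|\vr\|_\mX^2\nonumber\\
&\leq\|\ve\|_\mX^2-\tfrac12\|\ve\|^2+bD\label{second}
\end{align}
where $b=p(2\|\mB^\T\mX\|^2+\|\mX\|)(\|\mB\|^2+\|\mG\|^2)$. Adding $2b$ times~\eqref{first} to~\eqref{second} shows that $\tilde W(k)\triangleq2bV(k)+\|\ve(k)\|_\mX^2$ satisfies
\begin{equation*}
\tilde W(k+1)\leq\tilde W(k)-\big(\tfrac12-12bd\gamma\big)\|\ve(k)\|^2 .
\end{equation*}
Neither $p$ nor $b$ depends on $\gamma$ or on the selection matrices. For $4dp\gamma\leq1$ and $24bd\gamma<1$, the argument following~\eqref{decrease} applies to $\tilde W$.
\end{proof}

For $\gamma=0$, Theorem~\ref{Th2} concerns uncoupled Kalman filters and is a special case of~\cite[Proposition~1]{rawlings}.

\section{Illustrative Examples}

The following examples are not needed for the proofs. Each uses two linked agents and satisfies Assumption~1. In the first two, the state is scalar and fully shared.

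\emph{Example 1 (convergence need not be exponential).} Let $A=H_i=R_i=P_0=1$ and $Q=0$, so that Assumption~2 holds and $P_i(k)=1/(k+1)$. If $e_1(0)=e_2(0)$, the consensus terms vanish and $e_i(k)=e_i(0)/(k+1)$ for every $\gamma$. Hence, Theorem~\ref{Th1} includes cases that a perturbation of exponentially stable filters cannot reach.

\emph{Example 2 (some local observation condition is needed).} Let $A=Q=R_i=P_0=1$, $H_1=0$, and $H_2=1$. The network as a whole observes the state, but $(A,H_1)$ is not detectable. Here, $P_1(k)=k+1$ and $1\leq P_2(k)\leq2$. By~\eqref{infoe}, the map $\ve(k)\mapsto\ve(k+1)$ has determinant
\begin{equation*}
\frac{1-\gamma\big(P_1(k)+P_2(k)\big)}{1+P_2(k)} .
\end{equation*}
For $\gamma>0$, this tends to $-\infty$, so the transition matrices from any sufficiently large $k_0$ are unbounded. For $\gamma=0$, the error $e_1(k)$ is constant. Thus, no $\gamma\geq0$ gives asymptotic stability, and \cite[Theorem~1]{moradi} cannot be read as holding for arbitrary $\mH_i$, even under network-wide observability.

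\emph{Example 3 (the range of admissible gains).} The statement of \cite[Theorem~1]{moradi} asks only that $\gamma$ be sufficiently small, but its proof ends by proposing the range $\gamma\leq\gamma^*$, where
\begin{equation*}
(\gamma^*)^2=\frac{m}{l}\,
\frac{\lambda_{\min}\big((\mP+\mJ^{-1})^{-1}\big)}
{\lambda_{\max}\big((\mathbf{L}\otimes\mI)\mM^{-1}(\mathbf{L}\otimes\mI)\big)} .
\end{equation*}
Here, $\mathbf{L}$ is the graph Laplacian, and $\mP$ and $\mM$ take their steady-state values. This range is derived without the term linear in $\gamma$ in~\cite[Eq.~(19)]{moradi}. We do not reproduce it because it can contain destabilizing gains. Take $m=2$, $l=\tau=1$, $\mH_i=\mR_i=\mI$, and
\begin{equation*}
\mA=4\boldsymbol{\Pi},\quad
\boldsymbol{\Pi}=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\mQ=\tfrac{54}{19}\mI,\quad \mP_0=18\mI .
\end{equation*}
Then $\mP_i(k)=18\mI$ and $\mM_i^{-1}(k)=\frac{18}{19}\mI$ for all $k$, which gives $\gamma^*=1/6$. Suppose that both agents start with the same selection matrix, as happens with probability $1/2$ under independent uniform initialization. The difference $\boldsymbol{\xi}=\ve_1-\ve_2$ then obeys
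\begin{equation*}
\boldsymbol{\xi}(k+1)=\tfrac{4}{19}\boldsymbol{\Pi}\big(\mI-36\gamma\mS_1(k)\big)\boldsymbol{\xi}(k).
\end{equation*}
Choose $\boldsymbol{\xi}(0)\neq\mathbf{0}$ supported on the shared entry. Since $\mS_1(k+1)=\boldsymbol{\Pi}\mS_1(k)\boldsymbol{\Pi}$, the vector $\boldsymbol{\xi}(k)$ is supported on the shared entry at all times. At $\gamma=\gamma^*$, we therefore have $\|\boldsymbol{\xi}(k)\|=(20/19)^k\|\boldsymbol{\xi}(0)\|$, and the error diverges. For the same system, Theorem~\ref{Th1} guarantees stability whenever $\gamma<1/16$.

\section{Conclusion}

This paper gave an elementary proof that the noise-free error dynamics of the BR-CDF are globally asymptotically stable for small consensus gains, provided that the covariances defining the gain are invertible and the observation matrices have full column rank. The proof rests on one energy inequality for the corrected error, holds for every sequence of shared fractions, and provides an explicit range of gains. The same inequality also extends the result to locally detectable models.

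\end{document}
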